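# CONTINA in the Worst Case: Exact Long-Run Coverage of Conformal Intervals with an RMSprop Learning Rate

Claude

*Autonomous unpublished manuscript*

**Highlights**

- Determine the worst-case coverage of CONTINA for small learning rates, at every ratio of forgetting rate to learning rate.
- Prove that an explicit five-stroke cycle is the worst of all data streams in this limit.
- Show that pooling inflow and outflow changes the order of the coverage error.

## Abstract

CONTINA builds confidence intervals for traffic demand by running adaptive conformal inference with an RMSprop learning rate. Its coverage is claimed to converge to the target on arbitrary data. We show that this claim fails and determine the guarantee that replaces it. Let $\gamma$ be the base learning rate and $1-\beta$ the forgetting rate. When both tend to zero with ratio $\eta=(1-\beta)/\gamma$, the worst-case coverage deficit converges to the value of an elementary three-parameter maximization over periodic streams. At the published ratio, the limiting worst-case coverage of a 90% interval is about 79.6%, and it falls to 50% as $\eta\to\infty$. For $\eta\to0$ we find the best and worst cases with sharp constants. The worst deficit has order $\eta$ when inflow and outflow share one update, but only $(1-\beta)+\eta^2$ when they are updated separately.

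## 1. Introduction

Robust plans for bike rebalancing and taxi dispatching take demand intervals as input. An operator therefore needs to know how often the intervals can fail, whatever the traffic does. Adaptive conformal inference (ACI) with a constant learning rate gives a complete answer: on every data sequence, the fraction of misses converges to the target $\alpha$.

Yang et al. (2025) proposed CONTINA, which changes ACI in two ways. Each region divides its learning rate by the root of a moving average of its squared coverage errors. Each region also pools its inflow and outflow errors into one update. Their Theorem 1 states that coverage is still within $c/T$ of $1-\alpha$ after $T$ steps.

The proof treats the total variation of the inverse learning rate as a telescoping sum. That step requires a monotone moving average, whereas this one rises and falls with the errors. We therefore ask: **what coverage does CONTINA guarantee, and which data are worst for it?**

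This paper makes two contributions.

1. **Exact worst case:** We determine the limiting worst-case coverage for every ratio $\eta$. It is the worst coverage among periodic streams with five strokes.
2. **Effect of pooling:** For small $\eta$, we give sharp asymptotics for both ends of the coverage range. With one flow, every stream undercovers slightly. With two pooled flows, the error has a larger order and can have either sign.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 states the theorems, Section 5 evaluates them, and Section 6 concludes. All proofs are in the Appendix.

## 2. Literature review and preliminary

### 2.1 Online conformal prediction with varying learning rates

Gibbs and Candès (2021) introduced ACI and proved its $O(1/T)$ guarantee. For arbitrary learning rates $\gamma_t$, Angelopoulos et al. (2024) used summation by parts to bound the coverage error by a multiple of $T^{-1}\sum_t|\gamma_t^{-1}-\gamma_{t-1}^{-1}|$. The same total variation governs the gradient equilibrium bounds of Angelopoulos et al. (2025) and their extension to momentum by Romano et al. (2026).

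For CONTINA, this argument gives a long-run error of $O(\eta)$. It supplies no lower bound, no sign and no sharp constant.

### 2.2 Bias of adaptive optimizers

It is known that RMSprop and Adam can converge to the wrong point. Reddi et al. (2018) constructed examples with rare large gradients. Dereich et al. (2025) showed that, on quadratic problems with independent two-point data, Adam finds the minimizer only when the data are symmetric. An and Huo (2026) computed the first-order bias in temporal-difference learning from Markov data. Kar (2026) found the RMSprop fixed point for periodic rare events, and the factor $1/4$ in our Theorem 2(b) agrees with the expansion given there.

These works treat constructed examples or specified data models. We optimize over all data streams.

### 2.3 Challenges of the worst-case analysis

1. **Bounded level.** Long runs of misses exploit the normalization most effectively, but a run must end when the interval becomes infinite. The problem is therefore one of optimal control with a state constraint.
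2. **Two flows.** By choosing whether inflow and outflow are missed together, the data can move the learning rate without changing the miss rate.
3. **Global optimality.** A candidate cycle must be compared with streams that switch arbitrarily often.

Our proof uses the classical multiplier for a state constraint (Hartl et al., 1995). Along an arbitrary path, we select this multiplier by running a play operator (Krasnosel'skiĭ and Pokrovskiĭ, 1989) backward in time. The shape of the cycles was suggested by heat engines at maximum power (Curzon and Ahlborn, 1975).

## 3. Method

### 3.1 Problem definition

Regions are updated separately, so we study one region. Let $d\in\{1,2\}$ flows share one level $a_t$. CONTINA has $d=2$. Fix $0<\alpha<1/4$, and let $e_t$ be the fraction of flows missed at time $t$. The *symbol* $g_t=e_t-\alpha$ lies in $\{-\alpha,m,G\}$, where
$$m=1/d-\alpha,\qquad G=1-\alpha .$$
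For $\beta\in(0,1)$, $\gamma>0$ and $\epsilon\in[0,1]$, the update starts from $a_1=\alpha$ and $v_0=0$, and reads
$$v_t=\beta v_{t-1}+(1-\beta)g_t^2,\qquad s_t=\sqrt{v_t},\qquad a_{t+1}=a_t-\frac{\gamma g_t}{s_t+\epsilon}.\tag{1}$$

The interval uses the $(1-a_t)$-quantile of recent scores. It is the whole line when $a_t<0$ and is empty when $a_t>1$. Accordingly, a *stream* is any sequence of errors such that $e_t=0$ when $a_t<0$, and $e_t=1$ when $a_t>1$.

Every data sequence produces a stream, and every stream arises from bounded data. To see the latter, let the two predicted quantiles coincide and let the initial scores be zero. When $a_t\in[0,1]$, score $0$ is covered. Score $2-1/t$ exceeds all earlier scores and is missed.

The worst and best coverage deficits are
$$\Delta_d^+=\sup_{\text{streams}}\limsup_{T\to\infty}\frac1T\sum_{t\le T}g_t,\qquad \Delta_d^-=\inf_{\text{streams}}\liminf_{T\to\infty}\frac1T\sum_{t\le T}g_t .$$
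For any number of regions, the long-run guarantee for both average and minimum regional coverage is exactly $1-\alpha-\Delta_d^+$.

Write
$$h=1-\beta,\qquad \eta=h/\gamma,\qquad \sigma_d^2=\alpha(1/d-\alpha),\qquad b_d=1/d-2\alpha .$$
Every symbol satisfies
$$\sigma_d^2+b_d\,g\ \le\ g^2\ \le\ \sigma_1^2+b_1g.\tag{2}$$
Equality holds on the left for $g\in\{-\alpha,m\}$ and on the right for $g\in\{-\alpha,G\}$.

### 3.2 Fluid model

Put $z=\eta(1-a)$ and let each step last time $h$. For small $h$ and $\epsilon$, (1) is an Euler scheme for
$$\dot v=g^2-v,\qquad \dot z=g/s,\qquad s=\sqrt v,\qquad 0\le z\le\eta.\tag{3}$$
A *fluid path* is a solution with piecewise constant symbols and $s\in(\alpha,G)$. An arc with symbol $g$ from $s$ to $s'$ has duration and $z$-displacement
$$\tau_g(s,s')=\log\frac{g^2-s^2}{g^2-s'^2},\qquad Z_g(s,s')=\log\frac{(g+s')(g-s)}{(g-s')(g+s)}.\tag{4}$$

### 3.3 Five-stroke cycles

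A *five-stroke cycle of width $\eta$* is a periodic trajectory $(z,s)$ made of the following strokes, with durations $\tau_1,\dots,\tau_5\ge0$.

1. **Miss all flows:** follow (3) with $g=G$, starting at $z=0$.
2. **Miss one flow:** follow (3) with $g=m$ until $z=\eta$.
3. **Hold at $z=\eta$:** $\dot v=\sigma_d^2-v$.
4. **Cover:** follow (3) with $g=-\alpha$ until $z=0$.
5. **Hold at $z=0$:** $\dot v=\sigma_1^2-v$.

The holds represent rapid alternation with mean symbol zero, between $-\alpha$ and $m$ in stroke 3 and between $-\alpha$ and $G$ in stroke 5. Their dynamics come from the equality cases of (2). For $d=1$, strokes 1 and 2 merge.

A cycle is determined by three numbers: the value of $z$ at the first switch, $\tau_3$ and $\tau_5$. Define
$$\Gamma_d(\eta)=\sup_{\text{cycles of width }\eta}\ \frac{G\tau_1+m\tau_2-\alpha\tau_4}{\tau_1+\tau_2+\tau_3+\tau_4+\tau_5}.\tag{5}$$

## 4. Theoretical results

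**Theorem 1 (Worst-case coverage).** *Let $d\in\{1,2\}$. If $h\to0$, $\epsilon\to0$ and $h/\gamma\to\eta_0\in(0,\infty)$, then*
$$\Delta_d^+\to\Gamma_d(\eta_0).$$
*Moreover, $\Gamma_d(\eta_0)>0$, and $\Gamma_d(\eta_0)\to\frac12-\alpha$ as $\eta_0\to\infty$.*

Thus taking $\beta$ close to one is not enough for validity: the forgetting rate must also be small relative to $\gamma$. The theorem also shows that irregular switching gives the data no advantage over a single repeated cycle. The next result describes the regime in which validity returns.

**Theorem 2 (Effect of pooling).** *Let $\gamma,\eta,\epsilon\to0$ at arbitrary relative rates.*

*(a) For two pooled flows,*
$$\Delta_2^+\sim K_\alpha\,\eta,\qquad \Delta_2^-\sim-K_\alpha\,\eta,\qquad K_\alpha=\max_{\sigma_2\le s\le\sigma_1}\frac{(s^2-\sigma_2^2)(\sigma_1^2-s^2)}{\alpha s}.$$

*(b) For one flow,*
$$\Delta_1^+\sim(1-2\alpha)\Big(\frac h4+\frac{\eta^2}{8}\Big),\qquad \Delta_1^-\sim(1-2\alpha)\frac h4 .$$

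Since $h=\gamma\eta$, the one-flow error is $o(\eta)$. The total variation bound therefore has the right order for pooled flows and the wrong order for separate flows. For $\alpha=0.1$, $K_\alpha\approx0.0248$.

The failure of convergence can also be verified without taking any limit in the parameters.

**Proposition 3 (Published parameters).** *Let $\alpha=0.1$, $\beta=0.99$, $\gamma=0.005$ and $0\le\epsilon\le e^{-8}$. There is a bounded deterministic data sequence on which the long-run coverage of CONTINA is at most $5/6$.*

This contradicts Theorem 1 of Yang et al. (2025). It also contradicts their Theorem 2, because deterministic errors satisfy its independence assumption. The proofs are in Appendix A.

## 5. Numerical illustration

The table evaluates (5) for $d=2$ and $\alpha=0.1$. It uses $\beta=0.99$ and the four learning rates tested by Yang et al. We solved the stationarity conditions in Lemma 4 numerically. The entries are rounded values of the limit in Theorem 1, and no proof uses them.

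| $\gamma$ | $\eta$ | Near-optimal $(\tau_1,\dots,\tau_5)$ | $\Gamma_2(\eta)$ | Worst coverage |
|---|---|---|---|---|
| 0.01 | 1 | (0.40, 0.15, 1.59, 1.98, 0.75) | 0.046 | 85.4% |
| 0.005 | 2 | (1.09, 0.25, 1.51, 3.53, 0.57) | 0.104 | 79.6% |
| 0.002 | 5 | (3.77, 0.42, 0.97, 7.16, 0.26) | 0.226 | 67.4% |
| 0.001 | 10 | (8.63, 0.55, 0.53, 12.44, 0.12) | 0.303 | 59.7% |

Yang et al. report average coverage above 89% across these rates, and our results do not dispute those measurements. The guarantee, however, is very sensitive to $\gamma$. At these ratios, updating the flows separately gains less than one percentage point. Pooling becomes the main source of error only when $\eta$ is small.

## 6. Conclusion

For small learning rates, the worst-case coverage of CONTINA is governed by $(1-\beta)/\gamma$ and is given by (5). When this ratio is small, pooling two flows increases the order of the error.

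An operator who needs convergence to the target can apply the learning rate to the cumulative error $S_t=\sum_{j\le t}g_j$, setting $a_{t+1}=\alpha-\gamma S_t/(s_t+\epsilon)$. If $|S_t|>(1+\epsilon)/\gamma$, the next error is forced to have the opposite sign. Hence $|S_T|\le1+(1+\epsilon)/\gamma$ in every region. This remedy is the saturation argument of Angelopoulos et al. (2023); see also Zhang et al. (2024).

Theorem 1 gives no convergence rate, and we have not determined the exact worst case at fixed $\beta$. More than two pooled flows and targets $\alpha\ge1/4$ are also left for future work.

## Appendix A. Proofs

**Lemma 1.** *For every stream and all large $t$,*
$$\max(\alpha^2-h,\ \alpha^2/4)\le v_t\le G^2,\qquad \frac{\alpha\gamma}2\le|a_{t+1}-a_t|\le\frac{2\gamma}\alpha,\qquad -\frac{2\gamma}\alpha\le a_t\le1+\frac{2\gamma}\alpha .$$

*Proof.* Since $\alpha\le|g_t|\le G$, we have $\alpha^2(1-\beta^t)\le v_t\le G^2$. This gives the first two statements. The third follows because every step taken outside $[0,1]$ points toward $[0,1]$. ∎

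We discard the initial segment from now on. In particular, $s_t-s_{t-1}=O(h)$.

### A.1 Proof of Theorem 1

Lemma 2 gives the lower bound. Lemmas 3–5 construct a potential that gives the upper bound.

**Lemma 2.** *Each choice of the three parameters determines one cycle. We have $0<\Gamma_d\le\frac12-\alpha$, and $\Gamma_d(\eta)\to\frac12-\alpha$ as $\eta\to\infty$. In the limit of Theorem 1, $\liminf\Delta_d^+\ge\Gamma_d(\eta_0)$.*

*Proof.* On the moving strokes, $ds/d|z|=(g^2-s^2)/(2|g|)$. The derivative of this expression in $s$ is at most $-\alpha/2$ on $[\alpha/2,G]$. On the holds, $\dot s$ is decreasing in $s$. Hence the return map for $s$ is a contraction with factor $e^{-\alpha\eta}$, and its fixed point is the cycle.

Consider the cycle with $\tau_2=\tau_3=\tau_5=0$. By (2), it satisfies $b_1g=\dot v+v-\sigma_1^2$. Multiply by $1-\sigma_1/s$ and use $\oint g/s\,d\tau=0$ to obtain
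$$b_1\oint g\,d\tau=\oint(v-\sigma_1^2)(1-\sigma_1/s)\,d\tau>0 .$$
By (4), $\tau_1$ and $\tau_4$ are both $\eta+O(1)$, so the mean symbol tends to $\frac12-\alpha$. On the other hand, for $s\in[\alpha,G]$ every symbol satisfies
$$g-(\tfrac12-\alpha)\le g/(2s)=\dot z/2.\tag{A.1}$$
Integration over a cycle gives $\Gamma_d\le\frac12-\alpha$.

To realize a given cycle, repeat the following round, always obeying forced errors:

1. Play $G$ until the prescribed value of $z$ is reached or $a_t<0$.
2. Play $m$ until $a_t<0$.
3. Play $m$ whenever allowed for $\lfloor\tau_3/h\rfloor$ steps.
4. Cover until $a_t>1$.
5. Cover whenever allowed for $\lfloor\tau_5/h\rfloor$ steps.

During a hold, $a_t$ varies by $O(\gamma)$ and $s_t$ has bounded total variation. Summation by parts then shows that the partial sums of $g_t$ are $O(1)$. By (2), $v_t$ follows the hold dynamics up to $o(1)$. The other strokes are Euler approximations over bounded times, with $|\dot z|\ge\alpha$.

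The discrete return map is therefore uniformly within $o(1)$ of the contraction. All sufficiently late rounds are within $o(1)$ of the cycle, and so are their mean symbols. ∎

Now fix $\rho\in(0,\frac12-\alpha)$ and put $I=(\alpha+\rho,G-\rho)$. If a potential $\Phi$ has gradient $(-\kappa,\pi)$ in the variables $(z,v)$, then along (3)
$$\dot\Phi+g-\rho=H(g):=g(1-\kappa/s)-\rho+\pi(g^2-s^2).$$
Call the slope $\pi$ *safe* at $(\kappa,s)$ if $H(g)\le0$ for every symbol $g$. The slope that makes $H(x)=0$ is
$$\pi_x(\kappa,s)=\frac{\rho-x(1-\kappa/s)}{x^2-s^2}.$$
For $\pi=\pi_x$, direct expansion gives
$$H(y)=\frac{(y-x)N_{x,y}}{x^2-s^2},\qquad N_{x,y}=\rho(x+y)-\Big(1-\frac\kappa s\Big)(s^2+xy).\tag{A.2}$$
We also have $sN_{x,y}=(s^2+xy)(\kappa-k_{x,y}(s))$, where
$$k_{x,y}(s)=s-\frac{\rho(x+y)s}{s^2+xy}.$$
Define three smooth increasing functions of $\kappa$.

- The function $k_{-\alpha,G}$ increases from $\alpha+\rho$ to $\infty$ on $[\alpha,\sigma_1)$. Let $l(\kappa)$ be its inverse.
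- The function $k_{-\alpha,m}$ increases from $-\infty$ to $\infty$ on $(\sigma_d,\infty)$. Let $u(\kappa)$ be its inverse.
- For $d=2$, $k_{m,G}(s)/s$ is increasing, so $k_{m,G}$ has positive derivative wherever it is positive. Let $w(\kappa)$ be its inverse there. For $d=1$, put $w=u$.

On $\bar I$ we have $l<\kappa<\min(u,w)$. At the endpoints, $l(\alpha+\rho)=\alpha$ and $w(G-\rho)=G$.

For $d=2$, put $\kappa_0=m-\rho$, so that $k_{-\alpha,m}(m)=k_{m,G}(m)=\kappa_0$. On $s>\sigma_2$, the difference $k_{m,G}-k_{-\alpha,m}$ has the sign of $m-s$. Hence
$$w<u<m\ \text{ if }\kappa<\kappa_0,\qquad m<u<w\ \text{ if }\kappa>\kappa_0 .$$

For either $d$, the *$\kappa$-loop* takes $s$ from $l$ to $w$ with symbol $G$, then to $u$ with symbol $m$, then back to $l$ with symbol $-\alpha$. It crosses the strip $[l,r]$, where $r=\max(u,w)$, once upward and once downward.

**Lemma 3.** *For $\kappa\in I$, the slope $\pi_x$ is safe along the arc of the $\kappa$-loop that has symbol $x$. Safe slopes are bounded uniformly in $\kappa\in I$ and $s\in(\alpha,G)$.*

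*Proof.* We claim that on $[l,r]$,
$$N_{-\alpha,G}\ge0,\qquad (u-s)N_{-\alpha,m}\ge0,\qquad (w-s)N_{m,G}\ge0,\tag{A.3}$$
where the last inequality concerns only $d=2$. The definitions give the first inequality for $s\le\sigma_1$, the second for $s\ge\sigma_d$, and the third everywhere. This settles $d=1$.

For $d=2$, write $N_{x,y}=(x+y)(\rho-c\mu_{x,y})$, with $c=1-\kappa/s$ and $\mu_{x,y}=(s^2+xy)/(x+y)$. On $[\alpha,G]$ we have $\mu_{-\alpha,G}\le\min(\mu_{-\alpha,m},\mu_{m,G})$. There are two cases.

- If $c\le0$, then $N_{-\alpha,G}\ge0$ also for $s>\sigma_1$. The ordering of the $\mu$'s then gives $N_{-\alpha,m}\ge0$.
- If $c>0$, then $N_{-\alpha,m}>0$ for $s\le\sigma_2$. Since $s\le r$, at least one of $N_{-\alpha,m}$ and $N_{m,G}$ is nonnegative. The ordering then gives $N_{-\alpha,G}\ge0$.

This proves (A.3). Substitution in (A.2) gives $H(y)\le0$ on each arc.

Finally, every safe slope lies in $[\pi_{-\alpha},\pi_G]$, and $\kappa\in I$ implies
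$$\pi_{-\alpha}\ge-\frac{\alpha+\rho}{s(s+\alpha)},\qquad \pi_G\le\frac{G-\rho}{s(s+G)}.\qquad∎$$

Let $\pi^\uparrow$ and $\pi^\downarrow$ be these slopes on the upward and downward crossings. Safety gives $\pi^\downarrow\le\pi^\uparrow$. The slopes of consecutive arcs agree at their junction. Their common value is $\rho/(\sigma_1^2-l^2)$ at $l$ and $-\rho/(u^2-\sigma_d^2)$ at $u$.

In the integrals below, the limits are values of $s$. Set
$$Q(\kappa)=\log\frac{u^2-\sigma_d^2}{\sigma_1^2-l^2},$$
$$f^+(\kappa)=-\int_l^w\pi_G\,dv-\int_w^u\pi_m\,dv-\rho Q+\eta\kappa,\qquad f^-(\kappa)=\int_l^u\pi_{-\alpha}\,dv+\rho Q-\eta\kappa .$$
By Lemma 3, both functions extend continuously to $\bar I$.

**Lemma 4.** *If $\rho>\Gamma_d(\eta)$, then*
$$M:=\max\{f^+(\kappa_1)+f^-(\kappa_2):\ \kappa_1,\kappa_2\in\bar I,\ \kappa_2\le\kappa_1\}<0 .$$

*Proof.* Along an arc with symbol $x$,
$$-\pi_x\,dv=(x-\rho)\,d\tau-\kappa\,dz,\qquad \partial_\kappa\pi_x\,dv=dz.\tag{A.4}$$
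When we differentiate $f^\pm$, the endpoint terms cancel against $\rho Q'$. Thus
$$(f^+)'=\eta-Z^+,\qquad (f^-)'=Z^--\eta,$$
where $Z^+=Z_G(l,w)+Z_m(w,u)$ and $Z^-=-Z_{-\alpha}(u,l)$.

For $d=2$, these formulas extend through $\kappa_0$. There $Z_m(w,u)$ tends to $\log(w'/u')\ge0$. We let the middle arc stay at $s=m$, where $\dot z=1$, for that length of time.

On the diagonal, $f^++f^-=-\int_l^r(\pi^\uparrow-\pi^\downarrow)\,dv<0$, because $\pi_G>0>\pi_{-\alpha}$ at $s=\kappa$. Suppose $M\ge0$. Then a maximizer has $\kappa_2<\kappa_1$. Both points are interior, since $Z^+\to\infty$ at the right end of $I$ and $Z^-\to\infty$ at the left end. Therefore
$$Z^+(\kappa_1)=Z^-(\kappa_2)=\eta .$$

Take the first two arcs of the $\kappa_1$-loop and hold from $u(\kappa_1)$ to $u(\kappa_2)$. Then take the last arc of the $\kappa_2$-loop and hold from $l(\kappa_2)$ to $l(\kappa_1)$. This is a five-stroke cycle of width $\eta$, with total holding time $Q(\kappa_1)-Q(\kappa_2)$. By (A.4), it has $\oint(g-\rho)\,d\tau=M\ge0$. This contradicts $\rho>\Gamma_d(\eta)$. ∎

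**Lemma 5.** *For any $\rho>\Gamma_d(\eta_0)$, there are $\eta>\eta_0$ and $B<\infty$ such that every fluid path with $0\le z\le\eta$ satisfies $\int(g-\rho)\,d\tau\le B$.*

*Proof.* For $\rho\ge\frac12-\alpha$, use (A.1). Otherwise, Lemma 4 and continuity give $\eta>\eta_0$ with $M\le0$.

*Step 1: a potential on each strip.* The function $C(\kappa)=\max_{\kappa'\in\bar I,\,\kappa'\le\kappa}f^-(\kappa')$ is continuous and nondecreasing, and $f^-\le C\le-f^+$. Choose $\lambda=\lambda(\kappa)\in[0,1]$ with $C=(1-\lambda)f^--\lambda f^+$. On $[l,r]$, define
$$W_\kappa(s)=-\rho\log(\sigma_1^2-l^2)+\int_l^s\big(\lambda\pi^\uparrow+(1-\lambda)\pi^\downarrow\big)\,dv .$$
Its slope is safe, and the choice of $\lambda$ gives
$$W_\kappa(r)=-\rho\log(u^2-\sigma_d^2)+\eta\kappa+\int_u^r\pi_m\,dv+C(\kappa).\tag{A.5}$$

If $d=2$, $\kappa>\kappa_0$ and $s>m$, let
$$D_\kappa(z,s)=\int_\kappa^\infty\big(z+Z_m(s,u(\kappa'))-\eta\big)_+\,d\kappa' .$$
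In all other cases let $D_\kappa=0$. The integrand is positive exactly for $\kappa'<\chi$, where $u(\chi)\in(m,s]$ is the point at which the $m$-arc from $(z,s)$ reaches $z=\eta$. Hence $D_\kappa$ is $C^1$ in $(z,s)$, vanishes for $s\le u$, and is at most $(\chi-\kappa)_+Z_m(w,u)$ on the strip. Put
$$\Phi_\kappa(z,s)=W_\kappa(s)-\kappa z-D_\kappa(z,s).$$
These functions are bounded uniformly in $\kappa$.

We claim that for fixed $\kappa$ and $s\in[l,r]$,
$$\dot\Phi_\kappa+g-\rho\le0.\tag{A.6}$$
Only the case $\chi>\kappa$ needs checking. The term $D_\kappa$ is constant along $m$-arcs and nondecreasing along $G$-arcs, so (A.6) holds for those two symbols.

For $g=-\alpha$, we have $\partial_z\Phi_\kappa=-\chi$ and $-\partial_vD_\kappa=\pi_m(\chi,s)-\pi_m(\kappa,s)$. Also $s>u$, so $\partial_vW_\kappa\ge\pi^\downarrow=\pi_m(\kappa,s)$. Therefore
$$\partial_v\Phi_\kappa\ge\pi_m(\chi,s)\ge\pi_{-\alpha}(\chi,s),$$
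where the last step follows from (A.2) and $s\ge u(\chi)>m$. This proves (A.6).

*Step 2: moving the strip.* The strips cover $(\alpha,G)$, and their endpoints increase continuously with $\kappa$. Given a fluid path, choose a strip containing its final value of $s$. Then go backward in time, changing $\kappa$ only as much as is needed to keep $s\in[l(\kappa),r(\kappa)]$.

Since $s$ is monotone on each arc, the path splits into finitely many pieces. In forward time, each piece has one of three forms.

*(i) $\kappa$ is constant.* Then (A.6) applies.

*(ii) $s=l(\kappa)$ and $\kappa$ increases.* Here $\Phi=-\rho\log(\sigma_1^2-s^2)-\kappa z$. The $v$-derivative of the first term is the safe slope at $l$. The change in $\kappa$ contributes $-z\dot\kappa\le0$.

*(iii) $s=r(\kappa)$ and $\kappa$ decreases.* By (A.5), $\Phi=\Psi+C(\kappa)$, where
$$\Psi(\kappa,z,s)=-\rho\log(u^2-\sigma_d^2)+\kappa(\eta-z)+\int_u^s\pi_m\,dv-D_\kappa(z,s).$$
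At $s=r$, the $(z,v)$-gradient of $\Psi$ equals that of $\Phi_\kappa$. In $\partial_\kappa\Psi$ the terms containing $u'$ cancel, leaving
$$\partial_\kappa\Psi=\begin{cases}\eta-z,&r=u,\\ \big(\eta-z-Z_m(s,u)\big)_+,&r=w>u.\end{cases}$$
This is nonnegative and $C$ is nondecreasing, so the decrease in $\kappa$ cannot increase $\Phi$. For $d=2$, the computation excludes the single instant at which $\kappa=\kappa_0$. The potential is continuous there, because $\int_u^r\pi_m\,dv$ and $D_\kappa$ tend to zero.

Thus $\dot\Phi+g-\rho\le0$ along the whole path. Integration proves the lemma with $B=2\sup|\Phi_\kappa|$. ∎

**Proof of Theorem 1.** By Lemma 2, only the upper bound remains. Fix $\rho>\Gamma_d(\eta_0)$, take $\eta$ and $B$ from Lemma 5, and fix $L>0$.

Take any late block of $\lfloor L/h\rfloor$ steps of any stream. Drive the differential equations in (3) with the same symbols, each for time $h$, from a starting point within $O(h)$ of the discrete state. The two trajectories stay within $O_L(h+\epsilon)$ of each other.

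By Lemma 1, the fluid $z$ then has range of length at most $\eta_0+o(1)$. After a translation it lies in $[0,\eta]$. Lemma 5 gives $h\sum(g_t-\rho)\le B$ on every such block, so $\limsup\Delta_d^+\le\rho+B/L$. Let $L\to\infty$ and then $\rho\downarrow\Gamma_d(\eta_0)$. ∎

### A.2 Proof of Theorem 2

Write $\langle\cdot\rangle$ for the time average along any sequence of horizons on which the averages used below converge. The increments of a bounded sequence have average zero. All error terms are uniform over streams.

**Part (a), bounds.** Since $\gamma g_t=(s_t+\epsilon)(a_t-a_{t+1})$, summation by parts gives
$$\gamma\langle g_t\rangle=\langle a_t(s_t-s_{t-1})\rangle .$$
For a Lipschitz function $p$, Taylor expansion of its primitive gives $\langle p(s_{t-1})(s_t-s_{t-1})\rangle=O(h^2)$. Writing $a,g,s,v$ for $a_t,g_t,s_{t-1},v_{t-1}$, we obtain
$$\langle g\rangle=\eta\Big\langle(a-p(s))\frac{g^2-v}{2s}\Big\rangle+O(\eta h).\tag{A.7}$$

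Next let $\varphi(a,s)$ be Lipschitz, and put $F(a,s)=(s+\epsilon)\int_0^a\varphi(a',s)\,da'$. Then
$$F(a_{t+1},s_t)-F(a_t,s_{t-1})=-\gamma\varphi(a,s)g+O(\gamma^2+h).$$
Hence $\langle\varphi g\rangle=O(\gamma+\eta)$.

Choose $p(s)=(\sigma_1^2-s^2)/(\sigma_1^2-\sigma_2^2)$, clipped to $[0,1]$. By (2),
$$(a-p)(g^2-v)\le(a-p)_+(\sigma_1^2-v+b_1g)+(p-a)_+(v-\sigma_2^2-b_2g).$$
After division by $2s$, the terms containing $g$ average to $o(1)$. For $a\in[0,1]$, the remaining terms are nonpositive when $v\notin[\sigma_2^2,\sigma_1^2]$. Otherwise they are at most
$$\frac{(v-\sigma_2^2)(\sigma_1^2-v)}{2s(\sigma_1^2-\sigma_2^2)}\le K_\alpha,$$
because $\sigma_1^2-\sigma_2^2=\alpha/2$. Overshoots of $[0,1]$ add $O(\gamma)$. Hence $\langle g\rangle\le(K_\alpha+o(1))\eta$. The same argument with $1-a$ in place of $a$ bounds $-\langle g\rangle$.

**Part (a), attainment.** Let $s_*$ attain $K_\alpha$, and write $s_*^2=\theta\sigma_1^2+(1-\theta)\sigma_2^2$. To *steer to $c$* means to play a positive symbol exactly when $a_t>c$.

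Use periods of $n=\lceil\sqrt\eta/h\rceil$ steps. For the first $\lfloor\theta n\rfloor$ steps, steer to $1-3\gamma/\alpha$ with the symbols $\{-\alpha,G\}$. For the remaining steps, steer to $3\gamma/\alpha$ with $\{-\alpha,m\}$. By Lemma 1, the level eventually stays in $(0,1)$, so these choices are allowed.

Each transition takes $O(1/\gamma)=O(\sqrt\eta\,n)$ steps. Summation by parts gives $\sum g_t=O(\sqrt\eta\,n)$ in each phase. By (2), $g_t^2$ therefore averages to $\sigma_1^2+o(1)$ in the first phase and to $\sigma_2^2+o(1)$ in the second.

Since $hn\to0$, one period changes $v$ by $hn(s_*^2-v+o(1))$. Thus $v_t=s_*^2+o(1)$ for large $t$. Equation (A.7) with $p=0$ now gives
$$\langle g\rangle=\eta\Big(\frac{\theta(\sigma_1^2-s_*^2)}{2s_*}+o(1)\Big)=(K_\alpha+o(1))\eta .$$
Exchanging the two targets gives $-(K_\alpha+o(1))\eta$.

**Part (b).** Write $\sigma=\sigma_1$, $b=1-2\alpha$ and $x_t=v_t-\sigma^2$. By (2),
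$$x_t=\beta x_{t-1}+hbg_t=\beta x_{t-1}+b\eta(s_t+\epsilon)(a_t-a_{t+1}).$$
The weights $\beta^j(s_{t-j}+\epsilon)$ have total variation $O(1)$ in $j$. If $a_t$ eventually stays in an interval of length $\omega$, summation by parts therefore gives $x_t=O(\eta\omega)$. In particular, $x_t=O(\eta)$ on every stream.

Let $\psi(v)=(\sqrt v-\sigma)/(\sqrt v+\epsilon)$. The product $g_t(1-\psi(v_t))$ is a constant multiple of $a_t-a_{t+1}$, so its average is zero. Using $bg_t=x_t+\frac\beta h(v_t-v_{t-1})$, we get
$$b\langle g_t\rangle=\langle x_t\psi(v_t)\rangle+\frac\beta h\big\langle\psi(v_t)(v_t-v_{t-1})\big\rangle .$$

Taylor expansion of a primitive of $\psi$ turns the last average into $\frac12\langle\psi'(\xi_t)(v_t-v_{t-1})^2\rangle$, with $\xi_t=\sigma^2+O(\eta)$. In this range $\psi'=(1+o(1))/(2\sigma^2)$. Also $v_t-v_{t-1}=h(bg_t-x_{t-1})$ and $\langle g_t^2\rangle=\sigma^2+o(1)$. Consequently,
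$$\langle g_t\rangle=(1+o(1))\Big(\frac{bh}4+\frac{\langle x_t^2\rangle}{2b\sigma^2}\Big).\tag{A.8}$$
The second term is nonnegative. Steering to $1/2$ gives $\omega=O(\gamma)$ and makes that term $O(h^2)$. This proves the formula for $\Delta_1^-$.

For $\Delta_1^+$, define
$$y_t=\int_{\sigma^2}^{v_t}\frac{dv}{\sqrt v+\epsilon}=(1+o(1))\frac{x_t}{\sigma}.$$
Taylor expansion gives
$$y_t=\beta y_{t-1}+b\eta(a_t-a_{t+1})+O(h\eta^2+h^2).$$
Let $\bar a_t=\beta\bar a_{t-1}+ha_t$. Solving the recursion gives $y_t=b\eta(\bar a_t-a_{t+1})+O(\eta^2+h)$ for large $t$. Since $h=o(\eta)$, the second term in (A.8) equals
$$\frac{b\eta^2}2\Big(\big\langle(\bar a_t-a_{t+1})^2\big\rangle+o(1)\Big).$$

Expanding $(\bar a_{t+1}-\frac12)^2$ and averaging gives
$$\beta\big\langle(\bar a_t-a_{t+1})^2\big\rangle=\big\langle(a_t-\tfrac12)^2\big\rangle-\big\langle(\bar a_t-\tfrac12)^2\big\rangle\le\tfrac14+o(1).$$
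To attain this bound, use the construction in part (a) with $\theta=1/2$ and the symbols $\{-\alpha,G\}$ in both phases. Then $\bar a_t=\frac12+o(1)$, while $a_t$ is within $o(1)$ of $\{0,1\}$ on all but a vanishing fraction of steps. This proves the formula for $\Delta_1^+$. ∎

### A.3 Proof of Proposition 3

Cover whenever allowed until $v_t\ge\alpha^2$. This eventually happens, because $a_t>1$ forces infinitely many misses. From then on, $s_t\in[0.1,0.9]$. Now repeat two runs: cover until $a_t>1$, then miss both flows for 100 steps.

Within a run, $v_t$ is the solution of $\dot v=g^2-v$ sampled at spacing $h'=-\log0.99$. Note that $0.497<\gamma/h'<0.5$.

During a run of misses, $G/s$ decreases, so its right Riemann sum is at most its integral. The drop in $a$ is largest when the run starts at $s=0.1$. In that case it ends at $s^2=0.81-0.8(0.99)^{100}<0.72^2$. The drop is therefore at most
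$$0.5\,Z_G(0.1,0.72)=0.5\log7.2<0.99 .$$
The level stays positive, so all 100 misses are allowed.

During a run of covers, $\alpha/s$ increases, so its right Riemann sum is at least its integral. The rise over 500 steps is smallest when the run starts at $s=0.9$. In that case it ends at $s^2=0.01+0.8(0.99)^{500}<0.124^2$. Since $s+\epsilon\le1.004\,s$, 500 covers would raise $a$ by at least
$$\frac{0.497}{1.004}\,\big|Z_{-\alpha}(0.9,0.124)\big|=\frac{0.497}{1.004}\log\frac{112}{15}>0.99 .$$

Each run of 100 misses is thus followed by at most 500 covers, and the long-run coverage is at most $5/6$. Section 3.1 realizes this stream with bounded data. ∎
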